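# The Safe Horizon of Data-Driven Attack Detection under Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnan and Pasqualetti showed that, without noise, a data-driven attack monitor matches a model-based one after $\nu+\mu$ attack-free samples, where $\nu$ and $\mu$ are the observability and excitability indices. We determine how far this result extends to measurement noise of bounded energy. We take the worst case over systems with $p\ge2$ sensors, no eigenvalue outside the closed unit disk, excitability index at most $\mu$, and a model-based residual filter of lag $\nu$ and gain at most $\kappa$, where $\nu\le\mu\le p\nu$ and $3\le\kappa\le3^\mu$. The number of attack-free samples needed to match the detection guarantee of that filter is $\Theta(\min\{p^2\nu,\mu^2/\log\kappa\})$. With fewer samples, attacks can evade every data-driven monitor that raises no false alarms, and they can be exponentially larger than the noise. We find the exponent, up to universal factors, at every horizon outside a window just below $(p+1)\nu$, where it can drop abruptly. A convex monitor attains the upper bounds within a factor $\kappa$, with no excitation assumption. The main tool is a new bound on monic multiples of a polynomial.

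## I. Introduction

An attack monitor for a cyber-physical system compares measurements with what the system should have produced. A model-based monitor obtains this reference from the dynamics. A data-driven monitor must extract it from an initial attack-free record, and the length of record that it needs is its *safe horizon*.

For noise-free linear systems, Krishnan and Pasqualetti [1] proved that the horizon $\nu+\mu$ suffices: after it, the two kinds of monitor detect the same attacks. With noise, no monitor detects arbitrarily small attacks, so the question is how large an attack must be relative to the noise. This letter answers that question for the system

$$
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k)+v(k), \tag{1}
$$

with state $x(k)\in\mathbb R^n$, output $y(k)\in\mathbb R^p$, attack $u$, and noise $v$ satisfying $\sum_{k\ge0}\|v(k)\|^2\le\varepsilon^2$. We write $y=\bar y+s+v$. Here $\bar y(k)=CA^kx(0)$ is the *nominal output*, and the *signature* $s$ is the zero-state response to $u$.

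**Problem 1 *(Detection after a finite record)*.** Suppose that $s(k)=0$ for $k<T$. How large must $\|s(T)\|/\varepsilon$ be for a monitor to guarantee detection, without false alarms and without knowing $A,B,C,D$? □

**Related work.** The limits of model-based detection are characterized in [2], and the residual filters used below are the parity relations of [3]. The noise-free count $\nu+\mu$ has a classical counterpart in partial realization theory [4]. For noisy data, there are finite-sample error bounds for particular detectors [5], a robust fundamental lemma under quantitative excitation [6], and perturbation analyses of subspace detectors and predictors [7], [8]. These results concern given methods or sufficiently rich data. Lower bounds are known for different tasks, such as identification of stochastic systems [9] and control from poisoned records [10]. We are not aware of matching bounds for Problem 1.

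For scalar signals that obey an unknown recurrence, Juditsky, Nemirovski, Ostrovskii and coauthors fit a norm-constrained filter and analyze it by commuting it with an ideal one [11], [12]. Our convex monitor borrows this idea. Matrix filters do not commute, however, and with several sensors we must pass through a scalar filter of much higher degree.

This leads to the problem of finding a monic multiple of degree $m$, with small norm, of a polynomial $Q$ of degree $L$ whose zeros lie in the closed unit disk. A construction of Halász [13] gives norm $\exp(O(L^2/m))$; see also [14]. Related endpoint and extrapolation bounds for exponential sums [12], [15], [16] also measure $Q$ only by its degree, while [17] gives asymptotics for fixed $Q$. We prove the uniform bound $\sqrt2\exp(O(L\log\|Q\|_\infty/m))$. The product $L\log\|Q\|_\infty$ is the one that governs the Erdős–Turán discrepancy theorem [18]. For $\mu=p\nu$ and fixed $\kappa$, Halász's bound yields a safe horizon of order $p^2\nu^2$, whereas the true order is $p^2\nu$.

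**Paper contributions.** For the class of systems in Definition 1: (i) we construct attacks that evade every data-driven monitor without false alarms; (ii) we prove upper bounds with matching exponents, except just below $T=(p+1)\nu$; (iii) we deduce the order of the safe horizon under noise; and (iv) we give a convex monitor that attains the upper bounds within a factor $\kappa$.

## II. Data-driven attack detection under noise

Let $S$ be the forward shift, and let $\mathbf y_{a:b}=(y(a),\dots,y(b))$. For a polynomial $q$, let $\|q\|_2$ be the Euclidean norm of its coefficients and $\|q\|_\infty$ its maximum modulus on the unit circle, so that $\|q\|_2\le\|q\|_\infty$. For matrix polynomials, the spectral norm replaces the modulus. Logarithms are natural.

### A. Noise amplification and the safe horizon

**Definition 1 *(System class)*.** The class $\Sigma=\Sigma(p,\nu,\mu,\kappa)$ consists of the real pairs $(A,C)$, with $p$ outputs and any state dimension, such that:

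- the eigenvalues of $A$ lie in the closed unit disk;
- the minimal polynomial of $A$ has degree at most $\mu$;
- some real $P(z)=z^\nu I+\sum_{j<\nu}P_jz^j$ with $\|P\|_\infty\le\kappa$ satisfies $P(S)\bar y=0$ for all nominal outputs.

Throughout, $p\ge2$, $1\le\nu\le\mu\le p\nu$ and $3\le\kappa\le3^\mu$. □

The degree of the minimal polynomial is the excitability index of [1]. Without its norm bound, the third condition says that the observability index is at most $\nu$. The two indices of an observable system always satisfy $\nu\le\mu\le p\nu$.

The new parameter $\kappa$ measures the quality of the model-based monitor. By Parseval's identity,

$$
\|P(S)v\|_{\ell_2}\le\kappa\varepsilon. \tag{2}
$$

A monitor that knows $P$ can therefore threshold the residual $P(S)y$ at $\kappa\varepsilon$. For every $T\ge\nu$, it detects at time $T$ each attack in Problem 1 with $\|s(T)\|>2\kappa\varepsilon$.

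**Definition 2 *(Noise amplification)*.** A data-driven monitor is any map from measured sequences $\{y(k)\}_{k\ge0}$ to $\{\text{Attack},\text{No-Attack}\}$. It may depend on $p,\nu,\mu,\kappa,\varepsilon$ and $T$. It is *sound* if it returns No-Attack whenever $(A,C)\in\Sigma$ and $u\equiv0$.

For $T\ge1$, let $G(T)$ be the infimum of the $\gamma\ge0$ for which some sound monitor returns Attack whenever

$$
(A,C)\in\Sigma,\qquad \mathbf s_{0:T-1}=0,\qquad \|s(T)\|>\gamma\varepsilon .
$$

Both requirements apply to all $B$, $D$, $x(0)$ and all admissible noise. □

By scaling, $G(T)$ does not depend on $\varepsilon>0$. Set

$$
T_{\rm safe}=\nu+\mu,\qquad T_c=(p+1)\nu,\qquad H=\min\{\mu^2,\;p^2\nu\log\kappa\}.
$$

**Theorem 2.1 *(Three regimes)*.** There are universal constants $c,K>0$ such that, under Definition 1, the following hold.

(i) If $T<T_{\rm safe}$, then $G(T)=\infty$.

(ii) If $T_{\rm safe}\le T<T_c$, then

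$$
c\exp\!\Big(c\Big(1-\frac T{T_c}\Big)\frac{\mu^2}{T}\Big)\le G(T)\le 2\exp\!\Big(\frac{16\mu^2}{T}\Big).
$$

(iii) If $T\ge T_c$, then $G(T)\le2\kappa^{p+1}$ and

$$
c\exp(cH/T)\le G(T)\le3\exp(KH/T).
$$

The upper bound in (ii) and the lower bound in (iii) hold for all $T\ge T_{\rm safe}$.

The lower bounds are proved in Section II-B and the upper bounds in Section II-C. Part (i) is the noise-free obstruction familiar from realization theory.

Parts (ii) and (iii) reveal a second threshold. For fixed $\delta>0$, the exponent has order $\mu^2/T$ when $T_{\rm safe}\le T\le(1-\delta)T_c$. From $T_c$ on, it has order $H/T$, which is much smaller if $\mu^2\gg p^2\nu\log\kappa$. The window heuristic of [1] reaches full Hankel rank by time $T_c-1$. That horizon arose there from a convenient choice of matrix dimensions, but under noise it marks, to within one sample, a threshold for all monitors.

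**Corollary 2.2 *(Safe horizon under noise)*.** Under Definition 1, let $T^*$ be the least $T$ with $G(T)\le2\kappa$. Then, with universal implied constants,

$$
T^*=\Theta\big(\min\{p^2\nu,\;\mu^2/\log\kappa\}\big).
$$

*Proof.* From $ce^{cH/T^*}\le2\kappa$ and $\kappa\ge3$ we get $T^*=\Omega(H/\log\kappa)$. Conversely, $T=\lceil16\mu^2/\log\kappa\rceil$ is at least $2\mu\ge T_{\rm safe}$, and the upper bound in (ii) gives $G(T)\le2\kappa$. We may assume $K\ge1$. Then $T=\lceil2Kp^2\nu\rceil\ge T_c$, and (iii) gives $G(T)\le3\sqrt\kappa\le2\kappa$. ∎

For example, let $\mu=p\nu=n$ and fix $\kappa$. Without noise, $n+n/p$ samples suffice. At any positive noise level, matching the model-based guarantee takes $\Theta(pn)$ samples.

### B. Undetectable attacks

**Lemma 2.3 *(Switching between two systems)*.** Let $\tilde y=\bar y'-\bar y$ be the difference of nominal outputs of two members of $\Sigma$, with $\tilde y(T)\ne0$. Then

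$$
G(T)\ge\|\tilde y(T)\|/\|\tilde{\mathbf y}_{0:T-1}\|,
$$

where the right side may be infinite. Moreover, $G(T)\ge1$ always.

*Proof.* Scale both initial states by any common factor for which $\|\tilde{\mathbf y}_{0:T-1}\|\le\varepsilon$. Run the first system with $B=0$ and $D=I$. For $k<T$, take $v(k)=\tilde y(k)$ and $u(k)=0$. For $k\ge T$, take $v(k)=0$ and $u(k)=\tilde y(k)$. The entire measured sequence equals $\bar y'$, so every sound monitor returns No-Attack. Maximizing the scale factor gives the first claim.

For the second, a single sensor impulse of size $\varepsilon$ is itself an admissible noise. ∎

We need two facts about polynomials. The first is due to Halász [13], in the form stated in [14, Lemma 7]. For every $d\ge1$, there is a polynomial $E_d$ of degree at most $d$ with

$$
E_d(0)=1,\qquad E_d(1)=0,\qquad \|E_d\|_\infty\le1+2/d.
$$

Taking real parts of the coefficients, we may assume that $E_d$ is real. Let $|z_1|,\dots,|z_N|\le1$, $m\ge N$ and $d=\lfloor m/N\rfloor$. Then

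$$
q(z)=z^m\prod_{j=1}^NE_d(z_j/z)\quad\text{satisfies}\quad\|q\|_\infty\le e^{2N/d}\le e^{4N^2/m}, \tag{3}
$$

and $q$ is a monic multiple of $\prod_j(z-z_j)$ of degree $m$.

The second fact is a weighted version of the growth phenomenon of Coppersmith and Rivlin [19]. It is proved in Appendix A.

**Lemma 2.4 *(Polynomials small on a grid)*.** Let $N\ge1$ be an integer, let $0<\sigma\le1/N$, and suppose that $r=\lfloor\sigma N^2/144\rfloor\ge1$. Let $\sigma k\le\xi_k\le1$ for $k=1,\dots,M$. Then some real polynomial $\phi$ of degree less than $N$ satisfies

$$
\phi(0)=1,\qquad\sum_{k=1}^Mk\,\phi(\xi_k)^2\le e^{-r}.
$$

In the applications below, the case $r=0$ is covered by $G(T)\ge1$. The first construction uses a stable diagonal system and attacks one redundant sensor.

**Proposition 2.5 *(Clustered modes)*.** For all $T\ge T_{\rm safe}$, we have $G(T)\ge c\exp(cH/T)$.

*Proof.* Set

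$$
d=\max\big\{1,\min\{\nu,\lfloor\tfrac13\sqrt{\nu\log\kappa}\rfloor\}\big\},\qquad N=\min\{\mu,(p-1)d\}.
$$

Since $d\ge\min\{\nu,\frac16\sqrt{\nu\log\kappa}\}$, $p-1\ge p/2$ and $p\nu\ge\mu$, we have $N^2\ge H/144$.

Apply Lemma 2.4 with $\sigma=1/T$ and $\xi_k=k/T$ for $1\le k\le T$. The sequence $f(k)=\phi(1-k/T)$ satisfies

$$
(S-1)^Nf=0,\qquad f(T)=1,\qquad\|\mathbf f_{0:T-1}\|\le e^{-r/2}.
$$

For distinct $\lambda_1,\dots,\lambda_N\in(0,1)$, let $g(k)=\sum_jb_j\lambda_j^k$ be the solution of $\prod_j(S-\lambda_j)g=0$ with the same first $N$ values as $f$. As all $\lambda_j\to1$, the coefficients of this recurrence converge, so $g\to f$ pointwise. Fix the $\lambda_j$ so that $g(T)\neq0$ and $|g(T)|\ge\frac12e^{r/2}\|\mathbf g_{0:T-1}\|$.

Let $A=\operatorname{diag}(\lambda_j)$. Split the states into $p-1$ groups, possibly empty, of size at most $d$. Define $C$ by letting sensor $i<p$ read the sum of group $i$, and letting sensor $p$ duplicate sensor $1$.

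Each sensor's nominal outputs are annihilated by a real monic polynomial of degree $\nu$ and norm less than $\kappa$. If $d=1$, use $z^{\nu-1}(z-\lambda_j)$. If $d\ge2$, then (3) gives norm at most $e^{4d^2/\nu}\le\kappa^{4/9}$. For an empty group, use $z^\nu$. Hence $(A,C)\in\Sigma$, with a diagonal $P$ such that $\|P\|_\infty<\kappa$. The $\nu$-step observability matrix $\mathcal O_\nu$ has full column rank, because $d\le\nu$ and its blocks are Vandermonde matrices.

Obtain $C'$ by adding $\eta b^\top$ to the last row of $C$. For small $\eta>0$, its observability matrix $\mathcal O'_\nu$ has a left inverse bounded uniformly in $\eta$, and

$$
R_\eta:=[P_0\ \cdots\ P_{\nu-1}]\,\mathcal O'_\nu+C'A^\nu=O(\eta).
$$

Subtracting $R_\eta(\mathcal O'_\nu)^\dagger$ from $[P_0\ \cdots\ P_{\nu-1}]$ gives an annihilating filter for $(A,C')$, whose norm is below $\kappa$ for small $\eta$. Thus $(A,C')\in\Sigma$.

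From $x(0)=(1,\dots,1)$, the two outputs differ by $\eta g$ in sensor $p$ and agree elsewhere. Lemma 2.3 gives $G(T)\ge\frac12e^{r/2}$, where $r\ge H/(144^2T)-1$. ∎

The second construction sends a wave around a lossless ring. The monitor cannot tell whether the wave changes sign on each lap.

**Proposition 2.6 *(Waves on a ring)*.** Part (i) of Theorem 2.1 and the lower bound in part (ii) hold.

*Proof.* Let $L$ be an integer with $\nu\le L\le p\nu$, and let $p'=\lceil L/\nu\rceil$. Place sensors at the offsets

$$
o_i=\min\{(i-1)\nu,\;L-\nu\},\qquad i=1,\dots,p'.
$$

Then $o_1=0$, $o_{p'}=L-\nu$ and $1\le o_{i+1}-o_i\le\nu$.

Let $f:\mathbb Z\to\mathbb R$ satisfy $f(t+L)=\pm f(t)$ with a fixed sign, and suppose that $f$ contains at most $\mu$ of the harmonics $e^{\mathrm i\pi jt/L}$. Set $\bar y_i(k)=f(k+o_i)$ for $i\le p'$, and let any remaining sensors read zero. This is a nominal output of the shift acting on the span of the translates of $f$, which is an orthogonal map on a space of dimension at most $\mu$. All outputs of this system satisfy

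$$
\bar y_i(k+\nu)=\bar y_{i+1}(k+\nu-o_{i+1}+o_i)\quad(i<p'),\qquad \bar y_{p'}(k+\nu)=\pm\bar y_1(k).
$$

For the resulting filter, $z^\nu I-P(z)$ has at most one nonzero entry in each row and column, and that entry is a signed monomial of degree less than $\nu$. Hence $\|P\|_\infty\le2$, and the system lies in $\Sigma$.

Now let $g$ be real and $2L$-periodic, with at most $\mu$ even and at most $\mu$ odd harmonics. Separating them shows that $\tilde y_i(k)=g(k+o_i)$, $i\le p'$, is a difference of nominal outputs.

Put $t_*=T+L-\nu$, so that $\tilde y_{p'}(T)=g(t_*)$. The nonzero entries of $\tilde{\mathbf y}_{0:T-1}$ are among the values $g(t_*-k)$ with $1\le k\le t_*$. A sensor can record this value only if $L-\nu-k<o_i\le t_*-k$. The offsets are distinct integers in $[0,L-\nu]$, so

$$
\|\tilde{\mathbf y}_{0:T-1}\|^2\le\sum_{k=1}^{t_*}\min\{k,\,t_*+1-k\}\,g(t_*-k)^2. \tag{4}
$$

*Part (i).* Take $L=\mu$, so that $t_*<2L$, and let $g$ be the indicator of $t_*+2L\mathbb Z$. The right side of (4) vanishes, and Lemma 2.3 gives $G(T)=\infty$.

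*Part (ii).* Take $w=\min\{T_c-T,\,T-\nu\}$ and $L=T-\nu+w$. Then $\mu<L\le p\nu$, $1\le w\le L/2$ and $t_*=2L-w$. Define

$$
\beta=\frac{\pi(w-1)}{2L},\qquad \xi_k=\frac{\cos\beta-\cos(\beta+\pi k/L)}{1+\cos\beta}\quad(k\in\mathbb Z).
$$

We have $\xi_0=0$, $\xi_k\le1$ and $\xi_k=\xi_{t_*+1-k}$. If $1\le k\le(t_*+1)/2$, then $k\le L$ and $w\le w-1+k\le2L-w$. Therefore

$$
\xi_k\ge\sin\frac{\pi(w-1+k)}{2L}\,\sin\frac{\pi k}{2L}\ge\frac{wk}{L^2}.
$$

Apply Lemma 2.4 to these nodes with $N=\mu$ and $\sigma=w/L^2\le1/\mu$, and set $g(t_*-k)=\phi(\xi_k)$ for all $k\in\mathbb Z$. The harmonics of $g$ have $|j|<\mu$, so there are at most $\mu$ of each parity. Also $g(t_*)=1$, and the right side of (4) is at most $2e^{-r}$. Thus $G(T)\ge e^{r/2}/\sqrt2$.

Finally, $w\ge(T-\nu)(1-T/T_c)$ and $L\le2(T-\nu)$. Hence $r\ge(1-T/T_c)\mu^2/(576T)-1$. ∎

### C. Data-driven monitors

For a monic polynomial $\psi$ and $m\ge\deg\psi$, define

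$$
\Lambda(\psi,m)=\min\{\|q\|_2:\ q\in\mathbb C[z]\text{ is monic of degree }m,\ \psi\mid q\}.
$$

Let $Y$ be the Hankel matrix with columns $\mathbf y_{k:k+\nu}$, $0\le k\le T-\nu$. Consider the monitor that returns No-Attack exactly when

$$
\min_{\|P\|_\infty\le\kappa}\big\|[P_0\ \cdots\ P_{\nu-1}\ I]\,Y\big\|_F\le\kappa\varepsilon. \tag{5}
$$

This is a least-squares predictor fit, as in [1], with a convex constraint added. It uses only $\mathbf y_{0:T}$ and does not require $\mu$.

**Theorem 2.7 *(Convex monitor)*.** For $T\ge T_{\rm safe}$, the monitor (5) is sound. Let $\psi$ be any monic scalar polynomial of degree at most $T-\nu$ with $\psi(S)\bar y=0$. Then (5) detects every attack with $\mathbf s_{0:T-1}=0$ and

$$
\|s(T)\|>2\kappa\,\Lambda(\psi,T-\nu)\,\varepsilon.
$$

*Proof.* The columns of the matrix in (5) are $(P(S)y)(k)$. Without an attack, the true filter passes the test by (2).

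Suppose that some $P$ passes the test under attack. Let $q=\sum_kq_kz^k$ be a monic multiple of $\psi$ of degree $T-\nu$. Since $q$ is scalar, $q(S)P(S)\bar y=P(S)q(S)\bar y=0$. Since $qP$ is monic of degree $T$, we also have $(q(S)P(S)s)(0)=s(T)$. Hence

$$
s(T)=\sum_{k=0}^{T-\nu}q_k\big[(P(S)y)(k)-(P(S)v)(k)\big].
$$

The Cauchy–Schwarz inequality, (2) and (5) give $\|s(T)\|\le2\kappa\varepsilon\|q\|_2$. ∎

There are two natural choices of $\psi$. One is the minimal polynomial $\chi$ of $A$.

The other comes from $\det P$, where $P$ is the true filter. This polynomial is monic of degree $p\nu$, has norm at most $\kappa^p$, and annihilates $\bar y$ by the adjugate identity. Replace each of its zeros $\alpha$ outside the closed disk by $1/\bar\alpha$, and call the result $Q$. Each replacement divides the modulus on the circle by $|\alpha|$. Moreover, $\gcd(\chi,\det P)$ annihilates $\bar y$ and divides $Q$. Thus $Q$ is monic, its zeros lie in the closed disk, and

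$$
Q(S)\bar y=0,\qquad\deg Q=p\nu,\qquad\|Q\|_\infty\le\kappa^p. \tag{6}
$$

The degree of $Q$ fits into Theorem 2.7 exactly when $T\ge T_c$, which explains the threshold. The next result, proved in Appendix B, turns the small norm of $Q$ into a rate.

**Theorem 2.8 *(Small monic multiples)*.** There is a universal constant $K_0\ge4$ with the following property. If $Q$ is monic of degree $L\ge1$, with all zeros in the closed unit disk, then for all $m\ge L$,

$$
\Lambda(Q,m)\le\sqrt2\,\exp\!\Big(K_0\,\frac{L\log\|Q\|_\infty}{m}\Big).
$$

*Proof of the upper bounds in Theorem 2.1.* Let $T\ge T_{\rm safe}$, so that $T-\nu\ge\max\{\mu,T/2\}$. By Theorems 2.7 and 2.8, with (3) and (6), the monitor (5) achieves

$$
G(T)\le2\kappa\,e^{8\mu^2/T}, \tag{7}
$$

and, if $T\ge T_c$,

$$
G(T)\le2\kappa\min\big\{\kappa^p,\ \sqrt2\,e^{2K_0p^2\nu\log\kappa/T}\big\}. \tag{8}
$$

It remains to remove the leading factor $\kappa$. If $T<2\mu$, then $\kappa\le3^\mu\le e^{8\mu^2/T}$, so (7) gives $G(T)\le2e^{16\mu^2/T}$. If $T_c\le T<2p\nu$, then (8) gives $G(T)\le2\kappa^{p+1}\le2e^{4p^2\nu\log\kappa/T}$.

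For larger $T$, use the sound monitor that returns No-Attack exactly when $\|\mathbf y_{0:T}-\bar{\mathbf y}'_{0:T}\|\le\varepsilon$ for some nominal output $\bar y'$ of some member of $\Sigma$. If it misses an attack, then $\bar y-\bar y'+s$ has norm at most $2\varepsilon$ on $\{0,\dots,T\}$. Applying a monic $q$ of degree $T$ that annihilates both $\bar y$ and $\bar y'$ gives $\|s(T)\|\le2\varepsilon\|q\|_2$.

Let $\chi'$ and $Q'$ be the two annihilators of $\bar y'$. For $T\ge2\mu$, applying (3) to $\chi\chi'$ gives $G(T)\le2e^{16\mu^2/T}$. For $T\ge2p\nu$, applying Theorem 2.8 to $QQ'$ gives $G(T)\le2\sqrt2\,e^{4K_0p^2\nu\log\kappa/T}$. The theorem follows with $K=4K_0$. ∎

**Remark 1 *(Informativity)*.** The upper bounds assume nothing about the singular values of the Hankel matrix. For $T\ge T_{\rm safe}$, the nominal records in the lower bounds already attain the maximal Hankel rank of [1], so rank does not control sensitivity. These examples take $\|x(0)\|/\varepsilon$ large. The gap thus occurs at high signal-to-noise ratio, where a noise-free analysis might be expected to apply. □

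**Remark 2 *(Other noise models)*.** The lower bounds also hold under the constraint $\sup_k\|v(k)\|\le\varepsilon$, which admits more noise sequences.

For independent $\mathcal N(0,\varepsilon^2I)$ noise, scale the signals in the proof of Lemma 2.3 by $\alpha\in(0,1)$. The attacked and unattacked measurements are then Gaussian, with means at distance at most $\alpha\varepsilon$. By Pinsker's inequality, the false-alarm and miss probabilities of any test sum to at least $1-\alpha/2$.

The upper bounds transfer when $\varepsilon$ is replaced by a bound on $\|\mathbf v_{0:T}\|$. At fixed confidence this costs a factor $O(\sqrt{pT})$, so we claim Corollary 2.2 only for noise of bounded energy. □

## III. Numerical examples

The universal constants above are not optimized. Evaluating the construction of Proposition 2.5 in closed form shows that the effect is already large at moderate size.

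Take the dimensions of the experiment in [1], namely $p=10$, $\nu=15$ and $\mu=50$, and let $\kappa=5$. By [20], the cubic $E_3$ can be chosen with norm $\sec^4(\pi/8)$. Since $\sec^{20}(\pi/8)<4.88$, the construction works with five modes per sensor, and hence with $N=45$.

The discrete Chebyshev polynomials $t_j$ on $\{0,\dots,T-1\}$ [21, §2.8] satisfy

$$
\sum_{k<T}t_j(k)^2=\frac{(T+j)!}{(2j+1)(T-j-1)!},\qquad t_j(T)=\frac{(T+j)!}{T!},
$$

where the second identity follows from their Rodrigues formula. The maximum of $f(T)^2/\|\mathbf f_{0:T-1}\|^2$ over polynomials of degree less than $N$ is the telescoping sum $\sum_{j<N}t_j(T)^2/\|t_j\|^2$. Using the maximizer in place of $f$ and letting $\lambda_j\to1$, we obtain

$$
G(T)^2\ge\prod_{i=1}^{N}\frac{T+i}{T+1-i}-1\ge\exp\!\Big(\frac{N^2}{T+1/2}\Big)-1 .
$$

| Attack-free samples $T$ | Always detected with the model | Can evade every sound data-driven monitor |
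|---|---|---|
| $65=T_{\rm safe}$ | above $10\,\varepsilon$ | $5\times10^6\,\varepsilon$ |
| $165=T_c$ | above $10\,\varepsilon$ | $450\,\varepsilon$ |

The same inequality gives $T^*\ge439$. These figures are worst-case bounds for the class and do not describe the particular system simulated in [1].

To see the drop at $T_c$, take $p=2$, $\mu=\nu$ and $\kappa=3$. The noise-free horizon is $2\nu$. Nevertheless, $G(T)$ is exponential in $\nu$ throughout $2\nu\le T\le2.99\nu$, while $G(3\nu)\le54$ for every $\nu$.

## IV. Conclusion and future work

For the class in Definition 1 and measurement noise of bounded energy, we showed that: (i) the worst-case safe horizon has order $\min\{p^2\nu,\mu^2/\log\kappa\}$; (ii) the noise amplification can be exponential before that time and can drop abruptly near $(p+1)\nu$; and (iii) a constrained least-squares monitor attains the upper bounds within a factor $\kappa$.

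The exponents in Theorem 2.1(ii) do not match when $T/T_c\to1$, so the exact profile of the drop remains open. Sharp constants, process noise, and matching bounds for Gaussian noise are also left for future work.

## Appendix A. Proof of Lemma 2.4

We use the standard device of placing zeros at the first nodes and damping the remaining values. Since $r\sigma\le1$, the integer $\ell=\lceil e/\sqrt{r\sigma}\rceil$ is at most $4/\sqrt{r\sigma}$. Let $\Psi$ be the polynomial of degree $\ell-1$ with

$$
\Psi(\sin^2\theta)=\Big(\frac{\sin\ell\theta}{\ell\sin\theta}\Big)^2.
$$

Then $\Psi(0)=1$, and $0\le\Psi(\xi)\le1/(\ell^2\xi)$ on $(0,1]$. Set

$$
\phi(\xi)=\Psi(\xi)^{r+2}\prod_{j\le\min\{r,M\}}(1-\xi/\xi_j).
$$

Its degree is less than $(r+2)\ell\le12\sqrt{r/\sigma}\le N$. It equals $1$ at $0$ and vanishes at $\xi_k$ for $k\le r$.

For $j\le r<k$, we have $|1-\xi_k/\xi_j|\le\max\{1,\xi_k/\xi_j\}\le\xi_k/(\sigma j)$. Using $\xi_k\ge\sigma k$, $\ell^2\sigma\ge e^2/r$ and $r!\ge(r/e)^r$, we get

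$$
|\phi(\xi_k)|\le\frac{(\ell^2\sigma)^{-r-2}}{r!\,k^2}\le e^{-r}\frac{r^2}{k^2}.
$$

Therefore $\sum_kk\phi(\xi_k)^2\le e^{-2r}r^4\sum_{k>r}k^{-3}\le e^{-2r}r^2/2\le e^{-r}$. ∎

## Appendix B. Proof of Theorem 2.8

We move the zeros of $Q$ inward until the associated recurrence dissipates half of its energy within $m$ steps. We then bound the total displacement by the area of a lemniscate. Two classical results are used [22].

- *Harnack's inequality.* A nonnegative harmonic function $a$ on the open unit disk $\mathbb D$ satisfies $|\nabla a(z)|\le2a(z)/(1-|z|^2)$. A positive harmonic function on any disk lies between $1/3$ and $3$ times its central value on the concentric disk of half the radius.
- *Pólya's inequality.* If $Q$ is monic of degree $L$, then $\{z:|Q(z)|\le R^L\}$ has area at most $\pi R^2$.

Let $h=\log\|Q\|_\infty$, so that $0\le h\le L\log2$. If $m<4608L$, the multiple $z^{m-L}Q$ has norm at most $e^h\le e^{4608Lh/m}$. We may therefore assume that $\tau:=m/8\ge576L$.

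Write the zeros of $Q$ as $z_j=|z_j|\zeta_j$ with $|\zeta_j|=1$. Define

$$
\Pi(z,w)=\frac{1-|z|^2|w|^2}{|1-z\bar w|^2}=1+2\operatorname{Re}\frac{z\bar w}{1-z\bar w},\qquad V(z)=\sum_{k=1}^L\Pi(z,z_k).
$$

The kernel $\Pi$ is symmetric. For $|w|\le1$, it is positive and harmonic in $z\in\mathbb D$. Also $V(0)=L$.

**Step 1: Moving the zeros.** Set $w_j=\rho_j\zeta_j$, with $\rho_j=0$ if $z_j=0$. Choose the other radii to minimize

$$
\Phi=-\sum_{j,k}\log|1-w_j\bar w_k|-(\tau-L)\sum_{j:\,z_j\ne0}\log\rho_j
$$

subject to $0<\rho_j\le|z_j|$ and $\rho_j<1$. Each term of $\Phi$ is bounded below, and $\Phi\to\infty$ if a free radius tends to $0$ or $1$. Hence a minimizer exists.

Let $U(z)=\sum_k\Pi(z,w_k)$ and $J=\{j:w_j\ne z_j\}$. Differentiation gives $\rho_j\,\partial\Phi/\partial\rho_j=U(w_j)-\tau$. Since also $U(0)=L<\tau$, the minimizer satisfies

$$
U(w_j)\le\tau\ \text{ for all }j,\qquad U(w_j)=\tau\ \text{ for }j\in J. \tag{9}
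$$

Given $|\zeta|=1$, let $w_j$ be nearest to $\zeta$ among $w_1,\dots,w_L$. For every $k$,

$$
|1-w_j\bar w_k|\le|1-\zeta\bar w_k|+|\zeta-w_j|\le2|\zeta-w_k|.
$$

Hence $\Pi(\zeta,w_k)\le4\Pi(w_j,w_k)$, and (9) gives

$$
U(\zeta)\le4\tau=m/2\qquad(|\zeta|=1). \tag{10}
$$

**Step 2: A multiple of the new polynomial.** Let $\tilde Q=\prod_j(z-w_j)$, and let $f$ be any complex solution of $\tilde Q(S)f=0$. Its generating function is $F(z)=R(z)/\prod_j(1-w_jz)$, where $R$ is a polynomial of degree less than $L$. Factor it as $F=\mathcal BW$, with

$$
\mathcal B(z)=\prod_j\frac{z-\bar w_j}{1-w_jz},\qquad W(z)=\frac{R(z)}{\prod_j(z-\bar w_j)}.
$$

On the unit circle, $|\mathcal B|=1$ and $z\mathcal B'/\mathcal B=U(\bar z)$, and $W$ contains only negative powers of $z$. Averaging over the circle and using (10), we get the Bernstein-type estimate

$$
\sum_kk|f(k)|^2=\int zF'\bar F=\int U(\bar z)|F|^2+\int zW'\bar W\le\frac m2\sum_k|f(k)|^2 .
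$$

Thus at most half of the energy of $f$ lies at times $k\ge m$. In particular, $|f(m)|^2\le\sum_{k<m}|f(k)|^2$.

By the Riesz representation theorem, there are numbers $b_k$ with $\sum_k|b_k|^2\le1$ such that $f(m)=\sum_{k<m}b_kf(k)$ for every solution $f$. The polynomial $\tilde q=z^m-\sum_{k<m}b_kz^k$ has $\|\tilde q\|_2\le\sqrt2$. Its remainder modulo $\tilde Q$ is zero, because $f(0),\dots,f(L-1)$ are arbitrary.

**Step 3: Restoring the zeros.** Let $\delta_j=1-\rho_j$ and $\Delta=\sum_{j\in J}\delta_j$. For $|z|=|\zeta|=1$, the quantity

$$
\frac{|z-\rho\zeta|^2}{(1+\rho)^2}=1-\frac{2\rho}{(1+\rho)^2}\big(1+\operatorname{Re}z\bar\zeta\big)
$$

is nonincreasing in $\rho\in[0,1]$. Hence $|z-z_j|\le\frac{1+|z_j|}{1+\rho_j}|z-w_j|\le e^{\delta_j}|z-w_j|$ on the circle. The polynomial $Q\tilde q/\tilde Q$ is a monic multiple of $Q$ of degree $m$, so

$$
\Lambda(Q,m)\le\sqrt2\,e^\Delta. \tag{11}
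$$

**Step 4: Comparison with the original zeros.** Let $j,k\in J$ with $\delta_k\le\delta_j$. Then

$$
1-\rho_j^2\rho_k^2\le4\delta_j\le4(1-\rho_j^2|z_k|^2),\qquad|1-w_j\bar z_k|\le|1-w_j\bar w_k|+\delta_k\le2|1-w_j\bar w_k|.
$$

Thus $\Pi(w_j,w_k)\le16\,\Pi(w_j,z_k)$. By symmetry of $\Pi$, the pairs with $\delta_k\le\delta_j$ contribute at least half of $\sum_{j,k\in J}\delta_j\Pi(w_j,w_k)$. For $k\notin J$ we have $w_k=z_k$. Together with (9), these facts give

$$
\tau\Delta=\sum_{j\in J}\delta_jU(w_j)\le32\sum_{j\in J}\delta_jV(w_j). \tag{12}
$$

Let $J'=\{j\in J:V(w_j)>9L\}$. Since $V(0)=L$, for each $j\in J'$ there is a point $\omega_j=(1-t_j)\zeta_j$ with $\delta_j<t_j<1$ and $V(\omega_j)=9L$. By Harnack's inequality, $\frac{1-\rho}{1+\rho}V(\rho\zeta_j)$ is nonincreasing in $\rho$. Hence $\delta_jV(w_j)\le2t_jV(\omega_j)=18Lt_j$.

Substituting in (12) gives $\tau\Delta\le288L\Delta+576L\sum_{j\in J'}t_j$. Since $288L\le\tau/2$ and $\tau=m/8$,

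$$
\Delta\le9216\,\frac Lm\sum_{j\in J'}t_j. \tag{13}
$$

**Step 5: An area bound.** Let $\Omega=\{z\in\mathbb D:V(z)\ge3L\}$, and let

$$
a(z)=h-\sum_k\log|1-z\bar z_k|.
$$

This function is harmonic in $\mathbb D$, and it is nonnegative by the maximum principle. With $\rho=|z|$, it satisfies $\rho\,\partial_\rho a=(V-L)/2$. For $z\in\Omega$, Harnack's inequality therefore gives

$$
a(z)\ge L\,\frac{1-\rho^2}{2\rho}\ge L\log\frac1\rho .
$$

Consequently $|Q(1/\bar z)|=\rho^{-L}e^{h-a(z)}\le e^h$.

The inversion $z\mapsto1/\bar z$ thus maps $\Omega$ into the part of $\{|Q|\le e^h\}$ outside the unit disk, and it increases area. The set $\{|Q|\le e^h\}$ contains the unit disk. By Pólya's inequality and $h/L\le\log2$,

$$
\operatorname{area}(\Omega)\le\pi(e^{2h/L}-1)\le5\pi h/L. \tag{14}
$$

**Step 6: Summing the displacements.** For $j\in J'$, let $D_j$ be the disk with center $\omega_j$ and radius $t_j/2$. Since $z_j$ lies on the same ray as $\omega_j$ and $|z_j|\ge|\omega_j|$, we have $\Pi(\omega_j,z_j)\ge1/(1-|\omega_j|^2)\ge1/(2t_j)$. For $z\in D_j$, Harnack's inequality gives

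$$
3L\le V(z)\le27L,\qquad\Pi(z,z_j)\ge\frac1{6t_j}.
$$

Thus $D_j\subset\Omega$, and every $z\in\bigcup_{j\in J'}D_j$ satisfies

$$
\sum_{j\in J':\,z\in D_j}\frac1{t_j}\le6V(z)\le162L.
$$

Integrating over this union and using (14), we obtain $\frac\pi4\sum_{j\in J'}t_j\le810\pi h$. Hence $\sum_{j\in J'}t_j\le3240h$. With (11) and (13), this proves the theorem for $K_0=3\times10^7$. ∎
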